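# Asymptotic Spectrum of the Score Jacobian for Diffusion Models with Non-linear Manifold Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data on a linear manifold, the exact score of a diffusion model contracts every direction. At noise variance $h$, the rate is $1/h$ across the manifold and of order one along it. We ask what becomes of this picture when the manifold is folded. For the hidden manifold model in the proportional limit, we show that the Jacobian of the exact score is asymptotically a diagonal matrix plus a matrix whose rank is at most the intrinsic dimension. We compute its limiting spectrum at all but countably many noise levels, with no log-concavity or high-noise assumption. For the usual folding functions, the limiting spectrum is unbounded above however strong the noise is. Consequently, no score model with a dimension-free Lipschitz constant has vanishing score error. For smooth, increasing, curved foldings at small noise, the tangential eigenvalues are of order $h^{-1/2}$, and asymptotically half of them are positive.

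## 1 Introduction

### 1.1 The geometry of the score

A diffusion model generates samples by following the score $\nabla\log P_t$ of the noised data distribution. The Jacobian $\nabla^2\log P_t$ records which perturbations of a sample the score damps and which it amplifies. Its spectrum is used to estimate the dimension of data manifolds, and a bound on its norm is a common hypothesis in sampling guarantees.

### 1.2 Context of This Work

George and Macris (2026) compute learning curves for a random features score on hidden manifold data $\sigma(M\xi/\sqrt D)$. They explain these curves through the exact score of a *linear* manifold, which has $d-D$ eigenvalues $-1/h_t$ and $D$ negative eigenvalues of order one. For non-linear $\sigma$, they obtain the test error $\mathcal E^*_{\rm test}$ of the exact score, which amounts to the mean of the Jacobian spectrum. The rest of the spectrum is left undetermined.

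*On a folded manifold, does the exact score still contract every direction, and on what scales?*

### 1.3 Our Contributions

We let $d,D\to\infty$ with $D/d\to\psi\in(0,1]$.

1. We find the structure and the limiting spectrum of the exact Jacobian (Theorem 1).
2. For foldings such as tanh and ReLU, we show that a positive fraction of its eigenvalues exceeds any given constant, even at large noise (Theorem 2).
3. For smooth increasing foldings, we determine the tangential and normal parts of the spectrum as $t\to0$ (Theorem 3).
4. We show that accurate learned scores inherit the exact Jacobian after a slight averaging. This gives a lower bound on the score error of all uniformly Lipschitz models (Proposition 4 and Corollary 5).

### 1.4 Related Works

The closest work is Ventura et al. (2025). They derive the Jacobian spectrum for linear manifolds, study non-linear ones numerically, and conjecture that the linear phenomenology carries over. Achilli et al. (2024) treat the empirical score for linear manifolds. Score spectra are used to probe data geometry by Stanczuk et al. (2022), Wenliang and Moran (2023) and Osada (2026).

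For a fixed manifold, curvature is known to enter the derivative of the nearest-point projection (Leobacher and Steinicke, 2021) and the small-noise score (Zhang et al., 2026). Here the noise has length of order $\sqrt d$, and we make no expansion around a nearest point.

The hidden manifold model is due to Goldt et al. (2020). George et al. (2025) connect its diffusion to generalized linear models, whose overlap was determined by Barbier et al. (2019). That theorem is our main external input.

Formula (4) below has the form predicted by TAP linear response (Thouless et al., 1977; Opper and Winther, 2001). Rigorous covariance estimates of this kind are known for the Sherrington–Kirkpatrick model at high temperature (El Alaoui and Gaitonde, 2024; Brennecke et al., 2024). For generalized linear models, Sáenz and Sur (2026) characterize finite-dimensional posterior marginals. Such marginals do not determine the spectrum, to which individually vanishing covariances contribute.

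Our proofs use the cavity method (Mézard, 1989), the two-replica argument of Diaconis and Freedman (1984), and the resolvent method of Silverstein and Bai (1995). Reading a covariance off the response to extra Gaussian observations is an idea from stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

## 2 Preliminaries

**Data Model.** Let $M\in\mathbb R^{d\times D}$ and $\xi\in\mathbb R^D$ have independent standard Gaussian entries. Write $\bar M=M/\sqrt D$, with rows $m_i$. A data point is $x_0=\sigma(u)$, where $u=\bar M\xi$ and $\sigma$ acts entrywise. The following assumption holds throughout.

**Assumption 1.** The function $\sigma$ is Lipschitz, and $\nu_1:=\mathbb E[G\sigma(G)]\neq0$ for $G\sim\mathcal N(0,1)$.

**Diffusion Models.** Let $a_t=e^{-t}$, $h_t=1-e^{-2t}$ and $x_t=a_tx_0+\sqrt{h_t}z$, with independent $z\sim\mathcal N(0,I_d)$. Let $P_t$ be the density of $x_t$ given $M$. Set
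$$\gamma=a_t^2/h_t,\qquad f=\sqrt\gamma\,\sigma,\qquad y=x_t/\sqrt{h_t}=f(u)+z .$$
We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for the posterior mean and covariance given $(M,y)$. The symbol $\mathbb E$ averages over everything, including $M$. Differentiating $\log P_t$ twice gives
$$J:=I+h_t\nabla^2\log P_t(x_t)=\operatorname{Cov}(f(u),f(u)).\tag{1}$$
An eigenvalue $\lambda$ of $J$ corresponds to the eigenvalue $(\lambda-1)/h_t$ of the score Jacobian. The score therefore expands a direction when $\lambda>1$. The average of $\frac1d\operatorname{tr}J$ is the exact test error $\mathcal E^*_{\rm test}$ of George and Macris.

**The Scalar Channel.** For $q\in[0,1)$ and $V=1-q$, let
$$\Omega\sim\mathcal N(0,q),\qquad U=\Omega+\sqrt V\,G,\qquad Y=f(U)+Z,$$
where $G,Z$ are standard Gaussians and $\Omega,G,Z$ are independent. Given $(Y,\Omega)=(y,\omega)$, the law of $U$ is
$$\mu_{y,\omega}(du)\propto\exp\Big(-\frac{(y-f(u))^2}{2}-\frac{(u-\omega)^2}{2V}\Big)du .$$
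With $\mu=\mu_{y,\omega}$, we define four functions of $(y,\omega)$:
$$v=\operatorname{Var}_\mu(u),\qquad c=\frac{\operatorname{Cov}_\mu(f,u)}{v},\qquad r=\operatorname{Var}_\mu(f)-c^2v,\qquad\Lambda=\frac1v-\frac1V.\tag{2}$$
Thus $c$ is the slope, and $r$ the residual variance, of the linear regression of $f(u)$ on $u$. After the conjugate variable is optimized out, the replica-symmetric potential for the mutual information is
$$i(q,\gamma)=I(U;Y\mid\Omega)-\tfrac\psi2\big(q+\log(1-q)\big).$$

**Definition.** A time $t>0$, or the corresponding $\gamma$, is *regular* if $i(\cdot,\gamma)$ has a unique global minimizer. At a regular time, $q$ denotes this minimizer.

We use the following case of Barbier et al. (2019, Theorem 2). At a regular time, along any sequence with $D/d\to\psi$, a posterior sample $\xi^1$ satisfies
$$|\xi\cdot\xi^1|/D\to q\quad\text{in probability}.\tag{3}$$

**Lemma 1.** *All but countably many times are regular, and $q$ is continuous on the set of regular times. At a regular time, $q>0$, $\psi q=1-\mathbb Ev/V$, and $c\ne0$ almost everywhere on $\mathbb R^2$.*

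The proof is in Appendix A.1. Scalar expectations such as $\mathbb Ev$ are taken at $(Y,\Omega)$.

**Matrix Approximation.** Consider sequences of random matrices with sides $O(d)$. Let $n_A(s)$ be the number of singular values of $A$ above $s$.

- $A$ is *tight* if $\lim_{s\to\infty}\limsup_d\mathbb En_A(s)/d=0$.
- $A$ is *negligible* if $\mathbb En_A(s)/d\to0$ for every $s>0$.

We write $A\simeq B$ if $A-B$ is negligible. This holds when $\mathbb E\|A-B\|_*=o(d)$, where $\|\cdot\|_*$ is the nuclear norm. By Weyl's inequalities, sums and products of tight matrices are tight. Likewise, sums of negligible matrices, and their products with tight ones, are negligible.

The Stieltjes transform of a measure $\rho$ is $\int(\lambda-\zeta)^{-1}\rho(d\lambda)$, for $\zeta$ in the open upper half-plane $\mathbb C^+$.

## 3 Main Results

### 3.1 Structure and Spectrum of the Exact Jacobian

Let $\hat\xi^{(i)}$ be the posterior mean of $\xi$ when $(m_i,y_i)$ is deleted from the data, and let $\omega_i=m_i\cdot\hat\xi^{(i)}$. A subscript $i$ on a scalar-channel quantity denotes evaluation at $(y_i,\omega_i)$. Bold letters denote the corresponding diagonal matrices.

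**Theorem 1.** *Let $t$ be regular.*

*(a) Let $H=I_D+\bar M^T\boldsymbol\Lambda\bar M$, and let $H^{-1}$ be its pseudo-inverse. Then $H^{-1}$ is tight and*
$$J\simeq\mathbf r+\mathbf c\,\bar MH^{-1}\bar M^T\mathbf c.\tag{4}$$

*(b) For $\zeta\in\mathbb C^+$, put $\theta_\zeta=\Lambda+c^2/(r-\zeta)$. The self-consistent equation*
$$\frac1\tau+\frac1\psi\,\mathbb E\frac{\theta_\zeta}{\tau+\theta_\zeta}=1\tag{5}$$
*has a unique solution $\tau=\tau(\zeta)\in\mathbb C^+$. With*
$$\Gamma(\zeta)=\Big(r-\zeta+\frac{c^2}{\tau+\Lambda}\Big)^{-1},\tag{6}$$
*we have $\mathbb E|(J-\zeta)^{-1}_{11}-\Gamma_1(\zeta)|\to0$. The eigenvalue distribution of $J$ converges weakly in probability to the probability measure $\rho_t$ with Stieltjes transform $\mathbb E\Gamma(\zeta)$.*

*(c) The eigenvalues are uniformly integrable:*
$$\lim_{K\to\infty}\limsup_{d}\tfrac1d\mathbb E\operatorname{tr}(J\mathbf 1_{J>K})=0.$$
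*In particular, the mean of $\rho_t$ is the limiting exact test error.*

The proof is in Appendix B.

**Proof Outline.** The cavity method shows that the posterior law of $u_i$ is close to $\mu_i$. It gives no rate, so it cannot be applied entry by entry to $J$. We apply it instead at two nearby signal-to-noise ratios, $\gamma$ and $\gamma+\epsilon$. Between them, $\omega_i$ moves by order $\sqrt\epsilon$. An observable uncorrelated with $u_i$ under $\mu_i$ responds to this move only at order $\epsilon$. It follows that the covariance matrix of such observables with $x_0$ is diagonal, up to $o(d)$ in nuclear norm. Integration by parts then closes the equations and gives (4). A second cavity step handles the dependence between $M$ and the diagonal matrices. ∎

### 3.2 Expanding Directions at Every Noise Level

For linear $\sigma$, the measure $\rho_t$ is supported in $[0,1)$. The next result applies to tanh, ReLU, leaky ReLU and softplus, and to the identity plus any small non-zero multiple of them.

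**Theorem 2.** *Suppose that $\sigma$ is not affine and that $\sigma'(u)$ has a limit as $u\to+\infty$. Then $\rho_t$ has unbounded support at every regular time $t$. In particular, the largest eigenvalue of $\nabla^2\log P_t(x_t)$ tends to $+\infty$ in probability.*

The proof is in Appendix C.1. A convex hull argument shows that $v$ is unbounded on $\mathbb R^2$. By (6), this is incompatible with a bounded spectrum.

### 3.3 The Small-Noise Limit

Suppose now that $\psi<1$, $\sigma\in C^2$ and $\sigma'>0$ everywhere. For independent standard Gaussians $U,Z$, let $S=\sigma'(U)$ and $S_2=\sigma''(U)$. Define $\kappa>0$, $R$ and $\bar r$ by
$$\mathbb E\frac{\kappa S^2}{1+\kappa S^2}=\psi,\qquad R=\frac{S_2Z}{\sqrt{1+\kappa S^2}},\qquad\bar r=\frac12\Big(\frac{\kappa S_2}{1+\kappa S^2}\Big)^2 .$$

**Theorem 3.** *Under these conditions, let $\lambda\sim\rho_t$ and let $t\to0$ along regular times.*

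*(a) The law of $(\lambda-1)/\sqrt{h_t}$ converges vaguely to a symmetric measure $\pi_\parallel$ of mass $\psi$. Its Stieltjes transform is*
$$-\mathbb E\frac{S^2}{\tau_\parallel+\zeta S^2-R},\qquad\text{where}\quad\mathbb E\frac{\zeta S^2-R}{\tau_\parallel+\zeta S^2-R}=\psi .$$

*(b) The law of $\lambda/h_t$ converges vaguely to a measure $\pi_\perp$ of mass $1-\psi$. Its Stieltjes transform is*
$$\mathbb E\frac1{\bar r-\zeta+S^2/\tau_\perp},\qquad\text{where}\quad\mathbb E\frac{S^2}{\tau_\perp(\bar r-\zeta)+S^2}=\psi .$$
*The equations for $\tau_\parallel$ and $\tau_\perp$ each have a unique solution in $\mathbb C^+$.*

*(c) If $\sigma''\neq0$ almost everywhere, then $\pi_\parallel(\{0\})=0$ and $\rho_t((1,\infty))\to\psi/2$.*

The proof is in Appendix C.2.

### 3.4 Score Error

A *score model* is a Lipschitz map $\hat s:\mathbb R^d\to\mathbb R^d$. It may depend on $M$, on training data and on further randomness, all independent of the test pair $(\xi,z)$. Its score error is
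$$\mathcal E_{\rm score}(\hat s)=\tfrac1d\mathbb E\|\hat s(x_t)-\nabla\log P_t(x_t)\|^2 .$$

**Proposition 4.** *Let $t$ be regular, $\epsilon_d\to0$ and $\mathcal E_{\rm score}(\hat s)=o(\epsilon_d)$. Split the noise as $z=\sqrt{1-\epsilon_d}\,z_0+\sqrt{\epsilon_d}\,g$, with independent standard Gaussian vectors $z_0,g$. Then*
$$\mathbb E\big\|\mathbb E_g\nabla\hat s(x_t)-\nabla^2\log P_t(x_t)\big\|_*=o(d).$$

**Corollary 5.** *Under the hypotheses of Theorem 2, for every regular $t$ and every $L<\infty$,*
$$\liminf_{d\to\infty}\ \inf_{\operatorname{Lip}(\hat s)\le L}\mathcal E_{\rm score}(\hat s)>0 .$$

Both are proved in Appendix C.3. The corollary covers networks of fixed depth with Lipschitz activations and bounded spectral norms, even if their weights are chosen with knowledge of $M$.

### 3.5 Discussion

**Tangent spaces.** For $\sigma(u)=u$ we have $r=0$, $c=\sqrt\gamma$ and $\Lambda=\gamma$, and (4) is an exact identity. In general, the tangent space at $x_0$ is the range of $\operatorname{diag}(f'(u_i))\bar M$. The low-rank term in (4) uses the same construction, with each derivative replaced by the regression slope $c_i$.

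**Scales.** For a folding such as tanh at small $t$, the eigenvalues of $\nabla^2\log P_t$ compare with the linear case as follows.

| | Linear manifold | Folded manifold |
|---|---|---|
| Normal part, mass $1-\psi$ | $-1/h_t$ | $-1/h_t+O(1)$ |
| Tangential part, mass $\psi$ | negative, of order $1$ | symmetric, of order $h_t^{-1/2}$ |

Thus $\rho_t\to(1-\psi)\delta_0+\psi\delta_1$, and the spectrum reveals the intrinsic dimension, as Ventura et al. expected. Within the tangential part, however, curvature dominates the order-one terms kept by the linear theory. The scale $h_t^{-1/2}$ agrees with the one suggested by the nearest-point projection in fixed dimension.

**Large noise.** Theorem 2 needs both the folding and the dependence between coordinates. If the coordinates were independent copies of $\tanh(G)$, then $J\preceq\gamma I$, and $P_t$ would be strongly log-concave for $\gamma<1$. The Gaussian equivalent model is also log-concave. The large eigenvalues come from rare coordinates with a large posterior variance $v_i$, so their fraction may be very small.

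## 4 Conclusion and Future Work

We determined the limiting spectrum of the exact score Jacobian for the hidden manifold model. The separation into tangential and normal parts survives smooth increasing foldings at small noise. The sign and scale of the tangential eigenvalues do not, and neither does the dimension-free Lipschitz bound.

Our results take $d\to\infty$ first and give no rates. They do not cover $\nu_1=0$, non-Lipschitz foldings, or times with several global minimizers. It would be interesting to find the growth rate of the largest eigenvalue, and the decay in $L$ of the bound in Corollary 5.

## A The Scalar Channel and the Cavity Fields

Call a function *moderate* if it is continuous and has polynomial growth.

By Jensen's inequality, the density of $\mu_{y,\omega}$ with respect to $\mathcal N(\omega,V)$ is at most $e^{C(1+y^2+\omega^2)}$. Hence $\mu(|u|^k)\le C_k(1+|y|+|\omega|)^k$. For Borel $\varphi$ of polynomial growth, $\mu(\varphi)$ is therefore smooth in $(y,\omega,\gamma,V)$. It and its derivatives are moderate in $(y,\omega)$, locally uniformly in $\gamma,V>0$.

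Put $s(u)=(y-f(u))f'(u)$. Integration by parts gives $\mu(\varphi')=\operatorname{Cov}_\mu(u/V-s,\varphi)$ for Lipschitz $\varphi$. Taking $\varphi=u$ and $\varphi=f$ yields
$$\operatorname{Cov}_\mu(s,u)=-\Lambda v,\qquad\operatorname{Cov}_\mu(s+\Lambda u,f)=c-\mu(f').\tag{7}$$
The first choice and Cauchy–Schwarz also give $1/v\le\operatorname{Var}_\mu(u/V-s)$. So $v,1/v,c,r,\Lambda$ are all moderate.

### A.1 Proof of Lemma 1

The potential is jointly continuous and tends to $\infty$ as $q\to1$, uniformly in $\gamma$. So minimizers exist, and $q$ is continuous on the regular set.

The variable $\Omega$ is a Gaussian observation of $U$ with signal-to-noise ratio $q/V$. Apply the I-MMSE formula (Guo et al., 2005) to the last two terms of
$$I(U;Y\mid\Omega)=I(U;Y)+I(U;\Omega\mid Y)-I(U;\Omega).$$
This gives
$$\partial_qi=\frac1{2V}\Big(\psi q-1+\frac{\mathbb Ev}V\Big).$$
Since $\mathbb E(U-\Omega)Y=V\sqrt\gamma\nu_1\ne0$, the conditional mean $\mathbb E[U\mid Y,\Omega]$ differs from $\Omega$. Thus $\mathbb Ev<V$, and $\partial_qi<0$ at $q=0$. Every minimizer is therefore positive and satisfies the stated equation.

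For the same reason, $\partial_y\mu(u)=cv$ does not vanish identically. It is real analytic in $(y,\omega)$, so $c\neq0$ almost everywhere.

Finally, I-MMSE shows that $i$ is concave in $\gamma$, with derivative $e(q)=\frac12\mathbb E\operatorname{Var}_\mu(\sigma)$. So $\min_qi$ is concave, and hence differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $e$.

It remains to see that $e$ is strictly decreasing. For $q_1<q_2$, couple $\Omega_1,\Omega_2,U$ by independent increments. Then $e(q_2)\le e(q_1)$, with equality only if $\mathbb E[f(U)\mid Y,\Omega_2]=\mathbb E[f(U)\mid Y,\Omega_1]$. Given $\Omega_1$, the pair $(Y,\Omega_2)$ has a positive density. So equality would force $\partial_\omega\mu(f)=cv/V$ to vanish identically at $q_2$, which we have excluded. ∎

### A.2 The sign of the overlap

**Lemma 2.** *At a regular time, $Q=\xi\cdot\xi^1/D\to q$ in $L^2$. The same holds after deleting any fixed number of rows.*

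*Proof.* The vector $\xi$ and the posterior samples are exchangeable, and each is standard Gaussian. So (3) applies to any two of them and holds in every $L^p$.

Hold out $L$ rows, and draw $\xi^1,\dots,\xi^k$ from the posterior given the other rows. Let $Q_a=\xi\cdot\xi^a/D$. Given $(\xi,\xi^a)$, the held-out variables $y_j\,m_j\cdot\xi^a$ are i.i.d. With probability tending to one, their variance is bounded and their mean is $Q_a(\sqrt\gamma\nu_1+o(1))$.

Since $|Q_a|\to q>0$, their sum yields a sign $s_a$ that equals $\operatorname{sign}Q_a$ with probability at least $1-C/L-o(1)$. Therefore
$$\frac1D\mathbb E\Big\|\xi-\frac1k\sum_as_a\xi^a\Big\|^2\le1-2q+\Big(q+\frac1k\Big)+\frac CL+o(1).$$
The left side is at least the minimum mean squared error $1-\mathbb EQ$ of the system before rows were held out. Letting $k,L\to\infty$ gives $\liminf\mathbb EQ\ge q$. Thus $\mathbb E(|Q|-Q)\to0$, and (3) finishes the proof. ∎

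### A.3 One-site marginals

We couple the noise levels through $\tilde y_\gamma=\gamma x_0+B_\gamma$, where $B$ is an independent Brownian motion in $\mathbb R^d$. Thus $y=\tilde y_\gamma/\sqrt\gamma$. Let $\mathcal F_\gamma$ be generated by $M$ and the path of $\tilde y$ up to $\gamma$. The posterior given $\mathcal F_\gamma$ depends only on $(M,y)$.

Let $\hat\xi^{(ij)}$ be the posterior mean with two rows deleted, and put $\omega_j^{(i)}=m_j\cdot\hat\xi^{(ij)}$.

**Lemma 3.** *Let $\gamma\le\gamma_+$ be regular, and mark quantities at $\gamma_+$ with a plus sign.*

*(a) We have $q\le q^+$. The triple $(u_1,\omega_1,\omega_1^+)$ is independent of the first coordinate of $B$ and has bounded moments. It converges in law to $(U,\Omega,\Omega^+)$, where $\Omega$, $\Omega^+-\Omega$ and $U-\Omega^+$ are independent centered Gaussians of variances $q$, $q^+-q$ and $1-q^+$.*

*(b) For Borel $\varphi$ of polynomial growth, $\langle\varphi(u_1)\rangle-\mu_1(\varphi)\to0$ in every $L^p$.*

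*(c) We have $\omega_2-\omega_2^{(1)}\to0$ in $L^2$. For moderate $\chi$, $\frac1d\sum_i\chi(y_i,\omega_i)\to\mathbb E\chi(Y,\Omega)$ in $L^2$.*

*Proof.* (a) Let $\hat\xi,\hat\xi^+$ be the posterior means with row 1 deleted. Take conditional expectations in Lemma 2. The products $\xi\cdot\hat\xi$, $\hat\xi\cdot\hat\xi$ and $\hat\xi^+\cdot\hat\xi$, divided by $D$, tend to $q$. The products $\xi\cdot\hat\xi^+$ and $\hat\xi^+\cdot\hat\xi^+$, divided by $D$, tend to $q^+$. The claim follows because $m_1\sim\mathcal N(0,I/D)$ is independent of these vectors.

(b) Let $\xi^1,\xi^2$ be samples from the posterior $\langle\cdot\rangle_{(1)}$ with row 1 deleted. As in (a), the variables $u_1$, $m_1\cdot\xi^1$ and $m_1\cdot\xi^2$ converge jointly with $\omega_1$ to variables that are i.i.d. $\mathcal N(\Omega,V)$ given $\Omega$. Expanding the square with these two replicas gives
$$\langle\chi(y_1,m_1\cdot\xi^1)\rangle_{(1)}-\mathbb E_G\chi(y_1,\omega_1+\sqrt VG)\to0\quad\text{in }L^2$$
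for bounded continuous $\chi$. Apply this to $\varphi(u)e^{-(y-f(u))^2/2}$ and to $e^{-(y-f(u))^2/2}$. Bayes' rule gives the claim for bounded continuous $\varphi$.

In general, approximate $\varphi$ in $L^p(\mathcal N(0,1))$ by a bounded continuous $\varphi_0$. Both $\mathbb E|\varphi-\varphi_0|^p(u_1)$ and $\mathbb E\mu_1(|\varphi-\varphi_0|^p)$ converge to $\mathbb E|\varphi-\varphi_0|^p(U)$. Jensen's inequality completes the argument.

(c) By orthogonality and Lemma 2,
$$\mathbb E(\omega_2-\omega_2^{(1)})^2=\tfrac1D\big(\mathbb E\|\hat\xi^{(2)}\|^2-\mathbb E\|\hat\xi^{(12)}\|^2\big)\to0 .$$
Given $(\xi,\hat\xi^{(12)})$, the pairs $(y_1,\omega_1^{(2)})$ and $(y_2,\omega_2^{(1)})$ are i.i.d., and their law converges to that of $(Y,\Omega)$. So $(y_1,\omega_1)$ and $(y_2,\omega_2)$ are asymptotically independent. Exchangeability of the rows gives the law of large numbers. ∎

## B Proof of Theorem 1

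### B.1 Linear response

**Lemma 4.** *Let $X\in\mathbb R^d$ be a square-integrable function of $\xi$ and $\mathcal F_\gamma$, and let $K$ be a square-integrable $\mathcal F_\gamma$-measurable matrix. For $0<\epsilon\le1$, put $g=(B_{\gamma+\epsilon}-B_\gamma)/\sqrt\epsilon$ and*
$$e=\mathbb E[X\mid\mathcal F_{\gamma+\epsilon}]-\langle X\rangle-\sqrt\epsilon\,Kg .$$
*Then $\mathbb E\|\operatorname{Cov}(X,x_0)-K\|_*\le C\,(d\,\mathbb E\|e\|^2/\epsilon)^{1/2}$.*

*Proof.* The vector
$$N=g+\sqrt\epsilon(x_0-\langle x_0\rangle)=\epsilon^{-1/2}(\tilde y_{\gamma+\epsilon}-\tilde y_\gamma-\epsilon\langle x_0\rangle)$$
is $\mathcal F_{\gamma+\epsilon}$-measurable, and $g$ is independent of $(\xi,\mathcal F_\gamma)$. Hence
$$\mathbb E[eN^T\mid\mathcal F_\gamma]=\sqrt\epsilon\,(\operatorname{Cov}(X,x_0)-K).$$
Now use $\|eN^T\|_*=\|e\|\|N\|$ and $\mathbb E\|N\|^2\le Cd$. ∎

**Lemma 5.** *Let $\gamma$ be regular and $\varphi$ Borel of polynomial growth. Put $b=\operatorname{Cov}_\mu(\varphi,u)/v$, $k=\operatorname{Cov}_\mu(\varphi-bu,\sigma)$ and $X_i=\varphi(u_i)-b_iu_i$. Then*
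$$\mathbb E\|\operatorname{Cov}(X,x_0)-\mathbf k\|_*=o(d).$$

*Proof.* **(i) Points of finite slope.** Suppose first that $q^+-q\le C\epsilon$ for regular $\gamma_+=\gamma+\epsilon$ near $\gamma$. Apply Lemma 4 with $K=\mathbf k$. By exchangeability and Lemma 3,
$$\tfrac1d\mathbb E\|e\|^2\to\mathbb E\big(\mu^+(\chi)-\mu(\chi)-\sqrt\epsilon\,kg_1\big)^2 .$$
The right side is computed in the coupled scalar channels. Here $\chi(u)=\varphi(u)-bu$, with $b$ frozen at its value for $\mu$.

Expand $\mu^+(\chi)$ around $\mu(\chi)$ in the parameters $(\tilde y,\omega,\gamma,V)$. In every $L^p$, their increments are respectively
$$\sqrt\epsilon g_1+O(\epsilon),\qquad O(\sqrt\epsilon),\qquad\epsilon,\qquad O(\epsilon).$$
All derivatives are moderate, and
$$\partial_{\tilde y}\mu(\chi)=k,\qquad\partial_\omega\mu(\chi)=\operatorname{Cov}_\mu(\chi,u)/V=0 .$$
So the limit above is $O(\epsilon^2)$. Lemma 4 gives
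$$\limsup_d\tfrac1d\mathbb E\|\operatorname{Cov}(X,x_0)-\mathbf k\|_*\le C\sqrt\epsilon .$$
The left side does not depend on $\epsilon$, so it is zero.

**(ii) All regular points.** A monotone function is differentiable almost everywhere. So there are regular $\gamma_+\downarrow\gamma$ to which (i) applies. We have the identity
$$\operatorname{Cov}(X,x_0)=\mathbb E\Big[\operatorname{Cov}^+(X^+,x_0)+(X-X^+)(x_0-\langle x_0\rangle^+)^T+X(\langle x_0\rangle^+-\langle x_0\rangle)^T\Bigm|\mathcal F_\gamma\Big].$$
By (i), the first term inside the brackets is $\mathbf k^+$, up to $o(d)$ in expected nuclear norm. By Lemma 3 and the continuity of $q$,
$$\lim_{\gamma_+\downarrow\gamma}\limsup_d\tfrac1d\mathbb E\Big[\|\mathbf k-\mathbf k^+\|_*+\|X-X^+\|^2+\|\langle x_0\rangle^+-\langle x_0\rangle\|^2\Big]=0.\tag{8}$$
Cauchy–Schwarz controls the other two terms and finishes the proof. ∎

### B.2 Closing the equations

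Let $F=f(u)$ and $A=\operatorname{Cov}(\xi,F)$, so that $\operatorname{Cov}(u,F)=\bar MA$. The matrix $\bar M$ is tight, and so is every diagonal matrix built from a moderate function. Lemma 5 with $\varphi=f$ gives
$$J\simeq\mathbf c\bar MA+\mathbf r.\tag{9}$$
Let $s\in\mathbb R^d$ have entries $y_if'(u_i)-f(u_i)f'(u_i)$. Apply Lemma 5 to $f'$ and to $ff'$, multiply the first relation by $\operatorname{diag}(y_i)$, and subtract the second. By (7) and Lemma 3(b),
$$\operatorname{Cov}(s,F)\simeq-\boldsymbol\Lambda\bar MA+\mathbf c-\operatorname{diag}\langle f'(u_i)\rangle .$$
The gradient of the log-posterior of $\xi$ is $\bar M^Ts-\xi$. Integration by parts therefore gives the exact identity
$$A-\bar M^T\operatorname{Cov}(s,F)=\bar M^T\operatorname{diag}\langle f'(u_i)\rangle .$$
Combining the last two displays, we obtain
$$HA\simeq\bar M^T\mathbf c.\tag{10}$$

### B.3 The self-consistent equation

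For a number $w$ and a random variable $\theta$, both in the closed upper half-plane, consider
$$\frac w\tau+\frac1\psi\mathbb E\frac\theta{\tau+\theta}=1,\qquad\tau\in\mathbb C^+.\tag{11}$$
The integrand is bounded by $1+|\tau|/\operatorname{Im}\tau$.

**Lemma 6.** *Equation (11) has at most one solution. Suppose that $\tau_n$ solves it for $(w_n,\theta_n)$, where $w_n\to w$ and $\theta_n\to\theta$ in law. Suppose also that $\operatorname{Im}\theta>0$ almost surely, and that $w\neq0$ or $\psi<1$. Then $\tau_n$ converges to a solution for $(w,\theta)$.*

*Proof.* Solutions are the fixed points of $\Phi(\tau)=w+\psi^{-1}\mathbb E\frac{\tau\theta}{\tau+\theta}$, and
$$\operatorname{Im}\frac{\tau\theta}{\tau+\theta}=\frac{|\theta|^2\operatorname{Im}\tau+|\tau|^2\operatorname{Im}\theta}{|\tau+\theta|^2}\ge0.\tag{12}$$
If there is a fixed point, $\Phi$ is thus a holomorphic self-map of $\mathbb C^+$. It is not the identity, because $\Phi(ix)/x\to0$ as $x\to\infty$. Schwarz's lemma gives uniqueness.

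By (12), $\mathbb E|\theta_n/(\tau_n+\theta_n)|^2\le\psi$, so these ratios are uniformly integrable. We may assume that $\theta_n\to\theta$ almost surely. Let $\tau$ be a limit point of $\tau_n$ on the Riemann sphere.

- If $\tau=\infty$, then (11) gives $0=1$.
- If $\tau=0$, then Fatou's lemma gives $\psi\ge1$. Also $w_n/\tau_n$ is bounded, so $w=0$. This case is excluded by hypothesis.
- If $\tau$ is real and non-zero, then (12) and Fatou's lemma give $0\ge\mathbb E[\tau^2\operatorname{Im}\theta/|\tau+\theta|^2]>0$.

So $\tau\in\mathbb C^+$, and it solves (11) by dominated convergence. ∎

**Lemma 7.** *Let $\theta$ be a moderate function of $(y,\omega)$ with $\operatorname{Im}\theta\ge0$, and let $w\in\mathbb C^+$. Put $\mathcal G=(w+\bar M^T\boldsymbol\theta\bar M)^{-1}$, and let $\mathcal G_i$ be the same matrix with $\theta_i$ replaced by zero. Then (11) has a solution $\tau$. Both $\beta=\frac1D\operatorname{tr}\mathcal G$ and $\beta_i=m_i^T\mathcal G_im_i$ converge to $1/\tau$ in probability.*

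*Proof.* Let $\eta=\operatorname{Im}w$. All the inverses here have norm at most $1/\eta$.

The matrix $\mathcal G_1$ still depends on $m_1$ through the fields $\omega_j$. Define $\tilde{\mathcal G}$ like $\mathcal G_1$, but with weights $\tilde\theta_j=\theta(y_j,\omega_j^{(1)})$. This matrix is independent of $m_1$. The resolvent identity gives
$$|m_1^T(\mathcal G_1-\tilde{\mathcal G})m_1|\le\frac{\|\bar M\|\|m_1\|}\eta\Big(\sum_{j\ge2}|\tilde\theta_j-\theta_j|^2|m_j^T\tilde{\mathcal G}m_1|^2\Big)^{1/2}.$$
By independence, $\mathbb E|m_j^T\tilde{\mathcal G}m_1|^4=O(D^{-2})$. By Lemma 3(c), $\mathbb E|\tilde\theta_j-\theta_j|^4\to0$. So the sum tends to zero in $L^1$.

Next, $m_1^T\tilde{\mathcal G}m_1-\frac1D\operatorname{tr}\tilde{\mathcal G}\to0$ by a variance computation. Also $\tilde{\mathcal G}\simeq\mathcal G$, and both are bounded. Hence $\beta_1-\beta\to0$ in probability, and so in every $L^p$.

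The Sherman–Morrison formula gives
$$1=w\beta+\frac1D\sum_i\frac{\theta_i\beta_i}{1+\theta_i\beta_i},\qquad\frac1{|1+\theta_i\beta_i|}=|1-\theta_im_i^T\mathcal Gm_i|\le1+\frac{|\theta_i|\|m_i\|^2}\eta .$$
The number $\beta$ lies in the closed disc $\{-\operatorname{Im}\beta\ge\eta|\beta|^2\}$. On this disc, $|1+\theta\beta|^{-1}\le1+|\theta|/\eta$. We may therefore replace each $\beta_i$ by $\beta$, with total error $o(1)$ in $L^1$.

The resulting summands are Lipschitz on the disc, with moderate constants. So Lemma 3(c) applies uniformly in $\beta$, and
$$w\beta+\frac1\psi\mathbb E_{Y,\Omega}\frac{\theta\beta}{1+\theta\beta}\to1\quad\text{in probability}.$$
The left side is a continuous function of $\beta$ on a compact set, so it takes the value $1$. It vanishes at $\beta=0$. By Lemma 6, it equals $1$ at exactly one point $1/\tau$, and $\beta$ converges to that point. ∎

### B.4 Final derivations

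**Part (a).** Lemma 7 with $\theta=\Lambda$ shows that the eigenvalue distribution of the tight matrix $H$ converges. Suppose the limit has an atom of mass $p>0$ at zero. For $w=1+i\eta$ and $\eta\to0$, we then have $\tau\sim i\eta/p$. The first term of (11) diverges, while the second stays bounded. This is impossible.

So there is no atom at zero. Hence $H^{-1}$ is tight, and the kernel of $H$ has expected dimension $o(d)$. Equations (9) and (10) now give (4).

**Part (b).** Let $J_\eta=\mathbf r+\mathbf c\bar M(H+i\eta)^{-1}\bar M^T\mathbf c$. Its imaginary part is negative semidefinite, so $\|(J_\eta-\zeta)^{-1}\|\le1/\operatorname{Im}\zeta$. For every sequence $\eta_d\to0$, part (a) and the absence of an atom give $J_{\eta_d}\simeq J$. Therefore
$$\lim_{\eta\to0}\limsup_d\tfrac1d\mathbb E\|(J_\eta-\zeta)^{-1}-(J-\zeta)^{-1}\|_*=0.\tag{13}$$
Apply Lemma 7 with $\theta=\theta_\zeta$ and $w=1+i\eta$, and call the solution $\tau_\eta$. The Woodbury and Sherman–Morrison formulas give
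$$(J_\eta-\zeta)^{-1}_{ii}=\frac1{r_i-\zeta}-\frac{c_i^2\,m_i^T\mathcal Gm_i}{(r_i-\zeta)^2}=\Big(r_i-\zeta+\frac{c_i^2}{1/\beta_i+\Lambda_i}\Big)^{-1},$$
and $1/\beta_i\to\tau_\eta$.

Since $c\ne0$ almost surely, $\operatorname{Im}\theta_\zeta>0$ almost surely. By Lemma 6, $\tau_\eta$ converges as $\eta\to0$ to the unique solution of (5). Together with (13) and exchangeability, this proves the claim about diagonal entries.

Lemma 3(c) then gives $\frac1d\operatorname{tr}(J-\zeta)^{-1}\to\mathbb E\Gamma(\zeta)$. No mass escapes, because $J\succeq0$ and $\mathbb E\operatorname{tr}J=O(d)$.

**Part (c).** Let $\Sigma=J/\gamma$, and let $N$ be as in Lemma 4, with $\gamma_+=\gamma+\epsilon$ regular. Given $\mathcal F_\gamma$, linear regression of $x_0$ on $N$ explains variance $\operatorname{tr}[\epsilon\Sigma^2(I+\epsilon\Sigma)^{-1}]$. The conditional mean explains at least as much. Hence
$$\tfrac12\mathbb E\operatorname{tr}(\Sigma\mathbf 1_{\Sigma\ge1/\epsilon})\le\mathbb E\|\langle x_0\rangle^+-\langle x_0\rangle\|^2 ,$$
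and (8) finishes the proof. ∎

## C Other Proofs

### C.1 Proof of Theorem 2

**(i) The function $v$ is unbounded.** The measures $\mu_{y,\omega}$ form an exponential family with statistics $(u,f(u))$. Its natural parameters $(\omega/V,y)$ range over $\mathbb R^2$, and it is minimal because $f$ is not affine. Its means therefore fill the interior of the convex hull of the graph of $f$ (Wainwright and Jordan, 2008, Theorem 3.3).

The vertical width of this hull is a non-negative concave function on $\mathbb R$. So it is a constant in $(0,\infty]$. Hence there is $\delta>0$ such that, for every $u_0$, some $\mu=\mu_{y,\omega}$ satisfies
$$\mu(u)=u_0,\qquad|\mu(f)-f(u_0)|\ge\delta .$$
Suppose that $v\le C$ everywhere, and let $\ell=\lim_{u\to\infty}f'(u)$. Integrate $f(u)-f(u_0)-\ell(u-u_0)$ against $\mu$, splitting at $u=u_0/2$. For $u_0>0$, this gives
$$\delta\le\sqrt C\operatorname*{ess\,sup}_{u\ge u_0/2}|f'(u)-\ell|+\frac{4C\operatorname{Lip}(f)}{u_0}.$$
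The right side tends to zero as $u_0\to\infty$, a contradiction.

**(ii) Bounded support would make $v$ bounded.** Suppose that $\rho_t$ is supported in $[0,K]$. Let $\chi\ge0$ be bounded and continuous, with $\mathbb E\chi(Y,\Omega)=1$. Average the spectral measures of $J$ at the coordinate vectors with weights $\chi_i/d$, and take the expectation.

The resulting measure is at most $\|\chi\|_\infty$ times the expected eigenvalue distribution. By Theorem 1(b), it converges to a probability measure on $[0,K]$ with transform $\mathbb E\chi\Gamma$. By Theorem 1(c) and Lemma 3(b), the mean of this limit is
$$\lim_d\mathbb E\chi_1J_{11}=\mathbb E\chi(r+c^2v).$$

The pair $(Y,\Omega)$ has a positive density on $\mathbb R^2$, so we can let $\chi$ concentrate at any point. Thus, for every $(y,\omega)$, $\Gamma$ is the transform of a probability measure on $[0,K]$ with mean $r+c^2v$. If $c\ne0$, this measure is not a point mass, since otherwise (6) would make $\tau$ real.

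Fix $x>K$ and a point with $c\neq0$. The strict form of Jensen's inequality gives
$$r+c^2v<x+1/\Gamma(x)<\infty .$$
By (6), $\tau(\zeta)$ therefore has a real limit $\tau(x)$ as $\zeta\to x$, and $0<\tau(x)+\Lambda<1/v$. Equivalently,
$$0<\frac1V-\tau(x)<\frac1v .$$
The number $\tau(x)$ does not depend on $(y,\omega)$. So $v$ is bounded on the dense set $\{c\ne0\}$, contradicting (i). ∎

### C.2 Proof of Theorem 3

Since $\gamma h_t\to1$, we may rescale by $\gamma$ in place of $1/h_t$. We realize all the scalar channels with the same $(\Omega/\sqrt q,G,Z)$.

**(i) We show that $\gamma V\to\kappa$.** The ratio $v/V=\operatorname{Var}(G\mid Y,\Omega)$ is uniformly integrable.

Suppose that $\gamma V\to\infty$ along a subsequence. The estimator $\sigma^{-1}(Y/\sqrt\gamma)$ is defined with probability tending to one. It differs from $U$ by $O_P(\gamma^{-1/2})=o_P(\sqrt V)$. Thus $G$ can be estimated consistently from $(Y,\Omega)$, and $\mathbb Ev/V\to0$. Lemma 1 then gives $\psi q\to1$, which is impossible.

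Suppose instead that $\gamma V\to\kappa_0\in[0,\infty)$. In the variable $(u-\Omega)/\sqrt V$, dominated convergence gives $v/V\to1/(1+\kappa_0S^2)$ almost surely. Lemma 1 then gives $\kappa_0=\kappa$.

**(ii) We expand the functions in (2).** Put $\delta=\sqrt\gamma(u-U)$, and write
$$f(u)=f(U)+S\delta+\phi(\delta)/\sqrt\gamma,\qquad S=\sigma'(U).$$
For each realization, $\phi\to S_2\delta^2/2$ and $\phi'\to S_2\delta$ pointwise. Also $|\phi'(\delta)|\le C|\delta|$, because $\sigma'$ is bounded and $C^1$. Here $C$ may depend on the realization.

Under $\mu$, the density of $\delta$ is proportional to
$$\exp\Big(-\tfrac12(Z-S\delta-\phi/\sqrt\gamma)^2-\tfrac12(G+\delta/\sqrt{\gamma V})^2\Big).$$
It has a Gaussian majorant. It converges to the Gaussian density with variance $\bar v=\kappa/(1+\kappa S^2)$ and mean $\bar\delta=\bar v(SZ-G/\sqrt\kappa)$.

Write $[\chi]=\operatorname{Cov}_\mu(\chi,\delta)/\operatorname{Var}_\mu(\delta)$. By (2) and (7), we have exactly
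$$c=\sqrt\gamma S+[\phi],\qquad\gamma r=\operatorname{Var}_\mu(\phi-[\phi]\delta),$$
$$\Lambda=\gamma S^2+\sqrt\gamma\,[S\phi-(Z-S\delta)\phi']+[\phi\phi'].$$
For the limiting Gaussian, $[\delta^2]=2\bar\delta$. Hence, almost surely,
$$\frac{c^2}\gamma\to S^2,\qquad\gamma r\to\frac{S_2^2\bar v^2}2=\bar r,\qquad\frac{c^2-\Lambda}{\sqrt\gamma}\to S_2(Z-S\bar\delta)=S_2\frac{Z+\sqrt\kappa SG}{1+\kappa S^2}.$$
In the limit, $U,G,Z$ are independent. So the last expression has the law of $R$ given $U$, and we denote it by $R$.

**(iii) The tangential part.** Evaluate (5) and (6) at $1+\zeta/\sqrt\gamma$. By (ii), $\theta/\sqrt\gamma\to\zeta S^2-R$. Lemma 6 with $w=\gamma^{-1/2}\to0$ gives $\tau/\sqrt\gamma\to\tau_\parallel$. Therefore
$$\frac\Gamma{\sqrt\gamma}=\frac{\tau+\Lambda}{\sqrt\gamma\,(r-1-\zeta/\sqrt\gamma)(\tau+\theta)}\to-\frac{S^2}{\tau_\parallel+\zeta S^2-R}.$$
The left side is bounded by $1/\operatorname{Im}\zeta$, and its mean is the transform of the law of $\sqrt\gamma(\lambda-1)$. This proves vague convergence.

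To find the mass, take $\zeta=ix$ with $x\to\infty$. Lemma 6 gives $\tau_\parallel/x\to i/\kappa$. So $-ix$ times the transform tends to $\mathbb E[\kappa S^2/(1+\kappa S^2)]=\psi$.

Given $U$, the variable $R$ is symmetric. Uniqueness then gives $\tau_\parallel(-\bar\zeta)=-\overline{\tau_\parallel(\zeta)}$, so $\pi_\parallel$ is symmetric.

**(iv) The normal part.** Evaluate (5) and (6) at $\zeta/\gamma$. Now $\theta/\gamma^2\to S^2/(\bar r-\zeta)$, so Lemma 6 gives $\tau/\gamma^2\to\tau_\perp$. Thus $\Gamma/\gamma\to(\bar r-\zeta+S^2/\tau_\perp)^{-1}$, again boundedly.

For $\zeta=ix$ with $x\to\infty$, Lemma 6 gives $x\tau_\perp\to i/\kappa$. The mass is therefore $\mathbb E(1+\kappa S^2)^{-1}=1-\psi$.

**(v) The expanding directions.** By symmetry, $\tau_\parallel(ix)$ is purely imaginary. Hence
$$\pi_\parallel(\{0\})=\lim_{x\downarrow0}\mathbb E\frac{ixS^2}{\tau_\parallel(ix)+ixS^2-R}\le\lim_{x\downarrow0}\mathbb E\min\Big(1,\frac{xS^2}{|R|}\Big).$$
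This is zero when $R\ne0$ almost surely. Parts (a) and (b) then give
$$\liminf\rho_t((1,\infty))\ge\psi/2,\qquad\liminf\rho_t([0,1))\ge1-\psi/2 ,$$
which proves (c). ∎

### C.3 Proof of Proposition 4 and Corollary 5

Gaussian integration by parts gives
$$\mathbb E_g[\nabla\hat s-\nabla^2\log P_t](x_t)=(h_t\epsilon_d)^{-1/2}\,\mathbb E_g\big[(\hat s-\nabla\log P_t)(x_t)\,g^T\big].$$
The expected nuclear norm of the right side is at most $d\,(\mathcal E_{\rm score}/(h_t\epsilon_d))^{1/2}=o(d)$. It remains to prove that $\mathbb E\|J-J'\|_*=o(d)$, where primes now mean that $g$ is resampled.

Both $y$ and $y'$ are noisier versions of $y^0=f(u)+\sqrt{1-\epsilon_d}\,z_0$, whose signal-to-noise ratio tends to $\gamma$. Delete row 1, and let $\gamma_+>\gamma$ be regular. Orthogonality and Lemma 2 give
$$\mathbb E\|\hat\xi^{(1)}(y^0)-\hat\xi^{(1)}(y)\|^2\le D(q^+-q+o(1)),$$
and likewise for $y'$. Letting $\gamma_+\downarrow\gamma$ shows that $\omega_1-\omega_1'\to0$ in $L^2$. Clearly $y_1-y_1'\to0$ too.

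Hence $\mathbf r\simeq\mathbf r'$, $\mathbf c\simeq\mathbf c'$ and $H\simeq H'$. The two pseudo-inverses are tight and the kernels have expected dimension $o(d)$, so $H^{-1}\simeq H'^{-1}$. By (4), $J\simeq J'$.

For $\delta,K>0$, Ky Fan's inequality gives
$$\|J-J'\|_*\le\delta d+2K\,n_{J-J'}(\delta)+\operatorname{tr}(J\mathbf 1_{J>K})+\operatorname{tr}(J'\mathbf 1_{J'>K}).$$
Theorem 1(c) completes the proof of the proposition.

If the corollary failed, there would be $L$-Lipschitz models with $\mathcal E_{\rm score}\to0$ along a subsequence. Apply the proposition with $\epsilon_d=\mathcal E_{\rm score}^{1/2}+1/d$. It gives $J\simeq I+h_t\mathbb E_g\nabla\hat s(x_t)$, and the right side has norm at most $1+h_tL$. Then $\rho_t$ would be supported in $[0,1+h_tL]$, contradicting Theorem 2. ∎
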